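\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Number of Gram Matrices in Direct-Proportional Stabilization of
Non-Diagonal Parabolic Equations with Delay Boundary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The direct-proportional boundary controller for $N$ modes inverts a sum of $N$
shifted Gram matrices. We ask how many terms this sum needs. We consider
$y_t=\Delta y+b\cdot\nabla y+cy$ with smooth real coefficients in a smooth
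bounded domain of dimension $d\ge2$, with a delayed Dirichlet control on an open
part of the boundary. For large $N$, we show that $O(N^{1/d})$ terms suffice,
with no rank condition, Riesz basis or restriction on the Jordan blocks. The
inverse of the sum and the overshoot are then at most $\exp(CN^{1/d})$, and no
control has an overshoot of smaller exponential order at the same decay rate.
Conversely, if the boundary and the coefficients are analytic near the controlled
part, a sum of $n\le N$ terms with large shifts is either singular or has an
inverse of norm at least $\exp(\kappa(N/n)^{1/(d-1)})$. Finally, in the square,
we construct uniformly analytic potentials, depending on $N$ and $n$, for which
the order of this exponent is attained.
\end{abstract}

\section{Introduction}
We consider the parabolic equation with delayed boundary input
\begin{equation}\label{e1}
\left\{\begin{array}{ll}
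y_t=\cA y:=\Delta y+b\cdot\nabla y+cy,& t>0,\ x\in\Omega,\\
y=\mathbf 1_\Gamma\, u(t-\tau),& t>0,\ x\in\partial\Omega,\\
y(0)=y_o.
\end{array}\right.
\end{equation}
Except in Section \ref{s4}, where $\Omega$ is a square, the standing assumptions
are these:
\begin{enumerate}
\item $\Omega\subset\mathbb R^d$, $d\ge2$, is bounded, connected and smooth, and
$\Gamma\subset\partial\Omega$ is nonempty and relatively open.
\item $b$ and $c$ are real and smooth on $\overline\Omega$.
\item $\tau>0$ is known, and $u:[-\tau,\infty)\to L^2(\Gamma)$ is measurable,
locally bounded and zero on $[-\tau,0)$.
\end{enumerate}
We write $\|\cdot\|$ and $\|\cdot\|_0$ for the norms of $\cH=L^2(\Omega)$ and
$\cH_0=L^2(\Gamma)$, and complexify these spaces in spectral arguments. Let
$\cA_0$ be the Dirichlet realization of $\cA$. Nothing is assumed about its
eigenvalues or eigenfunctions.

For $\rho>0$, let $E$ be the sum of the generalized eigenspaces of $\cA_0^*$ for
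the eigenvalues with $\Re\lambda>-\rho$. Set $N:=\dim E$, which is of order
$\rho^{d/2}$, and let $P$ be the \emph{orthogonal} projection onto $E$. By
Green's formula, $Y:=Py$ solves
\begin{equation}\label{e2}
\frac{d}{dt}Y(t)=\Lambda Y(t)+Lu(t-\tau),\qquad
\Lambda^*:=\cA_0^*|_E,\qquad L^*z:=-\partial_\nu z|_\Gamma\quad(z\in E).
\end{equation}
In an orthonormal basis $\{\psi_j\}$ of $E$, the operator $\mathbf B:=LL^*$ is
the Gram matrix of the functions $l_j:=L^*\psi_j$.

We recall the design of \citet{mun21}, leaving the number of terms free. Take
$n\le N$ and numbers
\begin{equation}\label{e3}
3\rho\le\gamma_1<\gamma_2<\dots<\gamma_n,
\end{equation}
which we call shifts. For large $\rho$ the matrices $\Lambda+\gamma_kI$ are
invertible (Proposition \ref{p1}), and we set
\[
B_k:=(\Lambda+\gamma_kI)^{-1}\mathbf B(\Lambda^*+\gamma_kI)^{-1},\qquad
G:=B_1+\dots+B_n,\qquad A:=G^{-1}.
\]
If $G$ is singular, we put $\|A\|=\infty$. Otherwise the control is defined for
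$t\ge0$ by
\begin{equation}\label{e4}
\begin{aligned}
&u=u_1+\dots+u_n,\qquad u_k(t)=-L^*(\Lambda^*+\gamma_kI)^{-1}AU(t),\\
&U(t)=e^{\tau\Lambda}Y(t)+\int_{t-\tau}^te^{(t-s)\Lambda}Lu(s)\,ds.
\end{aligned}
\end{equation}
Here $U$ is the usual predictor \citep{mo,art}. It carries a factor
$e^{\tau\Lambda}$ that does not appear in the implicit formula of \citet{mun21}.
The control does not depend on the basis chosen in $E$. Note that
\begin{equation}\label{e5}
\ip{Gz}{z}=\sum_{k=1}^n\|L^*(\Lambda^*+\gamma_kI)^{-1}z\|_0^2,\qquad
\sum_{k=1}^n\|u_k\|_0^2=\ip{AU}{U}.
\end{equation}
Thus $\|A\|^{1/2}$ is exactly the gain from $U$ to $(u_1,\dots,u_n)$. The matrix
$A$ also gives the Lyapunov function of the design.

\citet{mun21} takes $n=N$, assumes that a suitable Riesz basis exists, and proves
that $G$ is invertible under a pointwise Kalman condition. This condition asks
that $(l_1(x),\dots,l_N(x))^T$ be a cyclic vector of $\Lambda$ for $x$ in a set
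of positive measure. It therefore excludes every eigenvalue of geometric
multiplicity two or more, such as the second Dirichlet eigenvalue of the square.
The argument gives no estimate of $A$.

Our objective is to find how far this construction can be improved. We show that
for \eqref{e1} both hypotheses can be removed, and that $N$ terms can be replaced
by $O(N^{1/d})$. We then prove that, for analytic data, $o(N^{1/d})$ terms make
$A$ either undefined or of strictly larger exponential order. The example of
Section \ref{s4} shows that our lower bound has the right order in dimension two.

\section{The main results}
The positive constants $C$, $C_j$, $\kappa$ and $\rho_0$ depend only on $\Omega$,
$\Gamma$, $b$ and $c$. In particular, they do not depend on $\tau$. The values of
$C$ and $\kappa$ may change from line to line.

\begin{theorem}\label{t1}
Let $\rho\ge\rho_0$, $C_1\sqrt\rho\le n\le N$ and $\gamma_k=\rho(4+k/n)$. Then
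$G$ is invertible, $\|A\|\le e^{C\sqrt\rho}$, and the solution of \eqref{e1},
\eqref{e4} satisfies
\[
\|y(t)\|+\|u(t-\tau)\|_0\le e^{C\sqrt\rho}\,e^{-\rho(t-\tau)/2}\,\|y(\tau)\|,
\qquad t\ge\tau.
\]
\end{theorem}

The estimate starts at $t=\tau$ because $y(\tau)=e^{\tau\cA_0}y_o$ whatever the
control. The next theorem gives the limits of any further improvement.

\begin{theorem}\label{t2}
Let $\rho\ge\rho_0$.
\begin{enumerate}
\item[(i)] Let $y_o$ be the principal eigenfunction of $\cA_0$. If some control
achieves $\|y(t)\|\le\Theta e^{-\rho(t-\tau)/2}\|y(\tau)\|$ for all $t\ge\tau$,
then $\Theta\ge e^{\kappa\sqrt\rho}$.
\item[(ii)] For every $n\le N$ and all shifts \eqref{e3}, we have
$\|A\|\ge e^{\kappa\sqrt\rho}$.
\item[(iii)] Suppose that $\partial\Omega$, $b$ and $c$ are real-analytic in a
neighbourhood of $\overline\Gamma$. Then, for every $n\le N$ and all shifts
\eqref{e3},
\[
\|A\|\ge\exp\left(\kappa\,(N/n)^{1/(d-1)}\right).
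\]
\end{enumerate}
\end{theorem}

Since $N\asymp\rho^{d/2}$, the exponent in (iii) is of order
$\sqrt\rho\,(\sqrt\rho/n)^{1/(d-1)}$. Hence, for analytic data, the least number
of terms that gives the best order $\log\|A\|=O(\sqrt\rho)$ is of order
$\sqrt\rho\asymp N^{1/d}$. For $n=1$, (iii) and \eqref{e5} bound the gain of the
feedback itself. In a planar domain it is at least $e^{\kappa\rho}$, compared
with $e^{C\sqrt\rho}$ in Theorem \ref{t1}. For $n\ge2$, (iii) bounds the partial
controls $u_k$ and does not exclude cancellation in their sum.

The proportional controller is due to \citet{barbu}, who assumed the $l_j$ to be
linearly independent; this corresponds to $n=1$. The sum of $N$ Gram matrices was
introduced by \citet{mun15,book}. Delayed boundary inputs were treated by
\citet{krstic} through backstepping, and by \citet{pt} and \citet{lp} through
spectral reduction of diagonal systems. Qualitative stabilizability in the
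presence of Jordan blocks follows from the Fattorini criterion; see \citet{bt}.

The scale $e^{C\sqrt\rho}$ originates in the spectral inequality of \citet{lr}.
Explicit feedbacks with this cost were found by \citet{cn} in dimension one, and
by \citet{xiang} for the heat equation with internal control. For
non-self-adjoint operators, \citet{leautaud} derived spectral inequalities from
resolvent estimates, with an exponent that depends on the dimension. We avoid
resolvent estimates near the spectrum by a trace argument (Proposition \ref{p1}).

Part (i) of Theorem \ref{t2} adapts a known argument on the cost of fast controls
\citep{miller}, and is included because (ii) and (iii) use it. Dimension counts
of the kind used for (iii) appear in inverse problems \citep{mandache} and for
network Gramians \citep{pzb}. To our knowledge, the new results are Theorem
\ref{t1}, Theorem \ref{t2}(iii) and the matching construction in Theorem
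\ref{t3}.

\section{Proof of the main results}
We use the following known observability inequality; see the Appendix for its
source. For $0<T\le1$ and $z\in\mathcal D(\cA_0^*)$,
\begin{equation}\label{obs}
\|e^{T\cA_0^*}z\|^2\le e^{C/T}\int_0^T\|\partial_\nu e^{t\cA_0^*}z\|_0^2\,dt.
\end{equation}

The first proposition takes the place of the Riesz basis assumption. It requires
no bound on the spectral projections of $\cA_0$.

\begin{proposition}\label{p1}
For $\rho\ge\rho_0$ we have $\kappa\rho^{d/2}\le N\le C\rho^{d/2}$ and
\[
\|\Lambda\|\le2\rho,\qquad \|L\|\le C\rho,\qquad
\|e^{t\cA_0}y\|\le e^{-\rho t/2}\|y\|\quad(y\in E^\perp,\ t\ge0).
\]
\end{proposition}

\begin{proof}
Let $H=-\Delta$ with Dirichlet conditions, and let $\mu_j\asymp j^{2/d}$ be its
eigenvalues. Both $-\cA_0$ and $-\cA_0^*$ have the form $H+W$, with
$\|Wz\|\le C_0\|\nabla z\|$.

Let $\|\cdot\|_k$ be the Schatten norm, where $k:=\lceil(\log\rho)^2\rceil$. If
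$S\ge0$ and $\|R\|_k\le\|S\|_k/(4k)<\infty$, then
\begin{equation}\label{e6}
|\tr(S+R)^k|\ge\tfrac12\|S\|^k.
\end{equation}
Indeed, expand the power and apply H\"older's inequality. The terms containing
$R$ contribute at most $(e^{1/4}-1)\|S\|_k^k$, while
$\tr S^k=\|S\|_k^k\ge\|S\|^k$.

\emph{The space $E$.} Write $-\Lambda^*=H_E+W_E$, where $H_E=PH|_E$, and put
$h:=\|H_E\|$. Then $\|W_E\|\le C_0\sqrt h$. By the min--max principle,
\[
N\rho\ge\Re\tr(-\Lambda^*)\ge\tfrac12\tr H_E-CN\ge\tfrac12\sum_{j\le N}\mu_j-CN.
\]
Hence $N\le C\rho^{d/2}$, and $N^{1/k}\to1$ as $\rho\to\infty$.

If $\Lambda^*z=\lambda z$ and $\|z\|=1$, then
$\big|\lambda+\|\nabla z\|^2\big|\le C_0\|\nabla z\|$. Since $\Re\lambda>-\rho$,
the spectral radius of $\Lambda$ is at most $(1+o(1))\rho$. If $h\ge\rho$, then
$\|W_E\|_k/\|H_E\|_k\le C\rho^{-1/2}$, and \eqref{e6} gives
\[
\tfrac12h^k\le|\tr(\Lambda^*)^k|\le N\big((1+o(1))\rho\big)^k.
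\]
So $h\le(1+o(1))\rho$ in all cases, and $\|\Lambda\|\le h+C_0\sqrt h\le2\rho$.
Elliptic regularity now gives $\|z\|_{H^2}\le C\rho\|z\|$ on $E$, whence
$\|L\|\le C\rho$.

\emph{The space $F:=E^\perp$.} This is the spectral subspace of $\cA_0$ for
$\{\Re\lambda\le-\rho\}$. Since $E\subset\mathcal D(H)$ is finite-dimensional,
$H_F:=(I-P)H$ is self-adjoint in $F$ with domain $F\cap\mathcal D(H)$. Its $j$th
eigenvalue is at least $\mu_j$. Let $h'$ be the first one. We have
$-\cA_0|_F=H_F+W_F$, with $\|W_Fy\|\le C_0\|H_F^{1/2}y\|$. Put
$S:=(\rho+H_F)^{-1}$. Then $\|W_FS\|\le C_0\rho^{-1/2}$, so
\[
Z:=(\rho-\cA_0|_F)^{-1}=S(I+D),\qquad \|D\|\le C\rho^{-1/2}.
\]
The eigenvalues $\zeta_j$ of $Z$ satisfy $|\zeta_j|\le1/(2\rho)$. By Weyl's
inequality,
\[
\sum_j|\zeta_j|^d\le\|Z\|_d^d\le C\sum_j\mu_j^{-d}\le C.
\]
By \eqref{e6} and Lidskii's theorem (see \citealp{simon}, for these facts),
\[
\tfrac12(\rho+h')^{-k}\le|\tr Z^k|\le\sum_j|\zeta_j|^k\le C(2\rho)^{d-k}.
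\]
Taking $k$th roots, we get $h'\ge(1-o(1))\rho$. Therefore, on
$F\cap\mathcal D(H)$,
\[
-\Re\ip{\cA_0y}{y}\ge\|\nabla y\|^2-C_0\|\nabla y\|\|y\|\ge\tfrac\rho2\|y\|^2,
\]
which proves the semigroup estimate. Finally, $\mu_{N+1}\ge h'$ by the min--max
principle, so $N\ge\kappa\rho^{d/2}$.
\end{proof}

Next we estimate the closed loop in terms of $A$. The Lyapunov computation is
that of \citet{mun21}.

\begin{proposition}\label{p2}
Let $\rho\ge\rho_0$, let the shifts satisfy \eqref{e3}, and let $G$ be
invertible. Then the solution of \eqref{e1}, \eqref{e4} satisfies
\[
\|y(t)\|+\|u(t-\tau)\|_0\le C\sqrt{n\|A\|}\;e^{-\rho(t-\tau)/2}\|y(\tau)\|,
\qquad t\ge\tau.
\]
\end{proposition}

\begin{proof}
By \eqref{e2}, the formula for $U$ says that $U(t)=Y(t+\tau)$. Since
$Lu_k=-(\Lambda+\gamma_kI)B_kAU$ and $\sum_kB_kA=I$, we get
\[
U'=-\sum_k\gamma_kB_kAU,\qquad U(0)=Py(\tau).
\]
This determines $u$, and hence $y$. As $B_k\ge0$, it follows that
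$\frac d{dt}\ip{AU}{U}\le-2\gamma_1\ip{AU}{U}$. Proposition \ref{p1} gives
$\|(\Lambda+\gamma_kI)^{-1}\|\le1/\rho$, so $\|G\|\le Cn$. Put
$\Theta_0:=\sqrt{n\|A\|}\,\|y(\tau)\|$. Then $\|y(\tau)\|\le C\Theta_0$ and, by
\eqref{e5},
\begin{equation}\label{e7}
\|Y(t)\|+\|u(t-\tau)\|_0\le C\Theta_0e^{-3\rho(t-\tau)},\qquad t\ge\tau.
\end{equation}

The solution of \eqref{e1} obeys
\[
y(t+h)=e^{h\cA_0}y(t)+\int_0^h\Phi(h-s)u(t-\tau+s)\,ds,\qquad
\Phi(s)^*z:=-\partial_\nu e^{s\cA_0^*}z|_\Gamma.
\]
The trace inequality $\|\partial_\nu z\|_0^2\le C\|z\|_{H^1}\|z\|_{H^2}$ gives
$\|\Phi(s)\|\le Cs^{-3/4}$ for $s\le1$. Set $y^\perp:=(I-P)y$. For $t\ge\tau$ and
$0\le h\le1/\rho$, Proposition \ref{p1} and \eqref{e7} yield
\[
\|y^\perp(t+h)\|\le e^{-\rho h/2}\|y^\perp(t)\|+C\Theta_0e^{-3\rho(t-\tau)}.
\]
Iterating with step $1/\rho$, we obtain
$\|y^\perp(t)\|\le C\Theta_0e^{-\rho(t-\tau)/2}$.
\end{proof}

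We shall use the following bound several times. If $t_1<\dots<t_m$ have
consecutive gaps at least $\eta$, then
\begin{equation}\label{e8}
\sum_{k=1}^m\prod_{j\ne k}|t_k-t_j|^{-1}
\le\sum_{k=1}^m\frac{\eta^{1-m}}{(k-1)!\,(m-k)!}
=\frac{(2/\eta)^{m-1}}{(m-1)!}\le e^{2/\eta}.
\end{equation}
The next statement is a quantitative version of the column operations in
\citet[Proposition 3.1]{mun21}.

\begin{proposition}\label{p3}
Let $X$ be a matrix with $\|X\|\le2$, and let $\cC$ be a linear map into $\cH_0$.
Let $g_1<\dots<g_m$ lie in $[4,5]$, with gaps at least $1/(2m)$. Given $z$, put
$w:=\prod_k(X+g_kI)^{-1}z$. Then $\|z\|\le7^m\|w\|$ and, for every polynomial $f$
of degree less than $m$,
\[
\|\cC f(X)w\|_0\le e^{4m}\max_{[-5,-4]}|f|\;\max_k\|\cC(X+g_kI)^{-1}z\|_0.
\]
\end{proposition}

\begin{proof}
The first bound follows from $\|X+g_kI\|\le7$. With $q(x):=\prod_k(x+g_k)$,
partial fractions give
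\[
f(X)w=\sum_k\frac{f(-g_k)}{q'(-g_k)}(X+g_kI)^{-1}z.
\]
Now apply \eqref{e8}.
\end{proof}

\noindent\textit{Proof of Theorem \ref{t1}.}
Let $m:=\lceil C_1\sqrt\rho\rceil\le n$, with $C_1$ to be chosen. The numbers
$g_k:=4+k\lfloor n/m\rfloor/n$, $1\le k\le m$, are among the $\gamma_j/\rho$, and
their gaps are at least $1/(2m)$. We apply Proposition \ref{p3} with
$X=\Lambda^*/\rho$, $\cC=L^*$ and any $z\in E$.

Put $T:=\rho^{-1/2}$ and $f_t(x):=\sum_{j<m}(t\rho x)^j/j!$. For $0\le t\le T$,
\[
\max_{[-5,-4]}|f_t|\le e^{5\sqrt\rho},\qquad
\|e^{t\Lambda^*}-f_t(X)\|\le\sum_{j\ge m}\frac{(2\sqrt\rho)^j}{j!}
\le2^{-m}e^{4\sqrt\rho}.
\]
Proposition \ref{p1} gives $\|w\|\le e^{2\sqrt\rho}\|e^{T\Lambda^*}w\|$ and
$\|L\|\le C\rho$. Hence, by \eqref{obs},
\[
\|w\|\le e^{C_2\sqrt\rho}\Big(\max_{0\le t\le T}\|L^*f_t(X)w\|_0+2^{-m}\|w\|\Big),
\]
where $C_2$ does not depend on $m$. Choose $C_1$ so that
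$2^{-m}e^{C_2\sqrt\rho}\le1/2$. The last term is then absorbed, and Proposition
\ref{p3} and \eqref{e5} give
\[
\|z\|\le2\rho\,(7e^4)^me^{(C_2+5)\sqrt\rho}\ip{Gz}{z}^{1/2}.
\]
Thus $G$ is invertible and $\|A\|\le e^{C\sqrt\rho}$. Since $n\le C\rho^{d/2}$,
Proposition \ref{p2} completes the proof. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{t2}.}
(i) Normalize so that $y(\tau)=\varphi$, where $\cA_0\varphi=\lambda\varphi$,
$\varphi>0$ and $\|\varphi\|=1$. Clearly $\Theta\ge1$. The function
$v(t):=y(\tau+t)-e^{\lambda t}\varphi$ solves $v_t=\cA v$ in $\Omega$, with
$v(0)=0$ and $\|v(t)\|\le C\Theta$ for $t\le1$. It is smooth in the interior.

Fix a ball $O\Subset\Omega$ and $\xi,\chi\in C_c^\infty(\Omega)$ such that
$\xi=1$ on $O$ and $\chi=1$ near the support of $\xi$. For $a\ge1$, put
$\eta:=\chi e^{a\xi}$, so that $\nabla\eta=a\eta\nabla\xi+\nabla\chi$.
Multiplying the equation by $\eta^2v$ and using Young's inequality, we get
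\[
\frac d{dt}\|\eta v\|^2\le C\|v\nabla\eta\|^2+C\|\eta v\|^2
\le C_3a^2\|\eta v\|^2+C\Theta^2.
\]
Hence $\|v(t)\|_{L^2(O)}^2\le C\Theta^2e^{C_3a^2t-2a}$. With $t=\rho^{-1/2}$ and
$a=\sqrt\rho/C_3$, it follows that
\[
e^{\lambda t}\|\varphi\|_{L^2(O)}\le\Theta e^{-\sqrt\rho/2}
+C\Theta e^{-\sqrt\rho/(2C_3)}.
\]
The left side is bounded below independently of $\rho$, which proves (i).

(ii) We may assume that $G$ is invertible. Proposition \ref{p2} and (i) give
$C\sqrt{n\|A\|}\ge e^{\kappa\sqrt\rho}$, and $n\le C\rho^{d/2}$.

(iii) For $z\in E$, define
\[
w(s,\cdot):=\sum_{j\ge0}\frac{s^{2j}}{(2j)!}(-\Lambda^*)^jz,\qquad |s|<1.
\]
This function solves the elliptic equation $\partial_s^2w+\cA^*w=0$ in
$(-1,1)\times\Omega$, vanishes on $(-1,1)\times\partial\Omega$, and equals $z$ at
$s=0$. By Proposition \ref{p1}, $\|w\|_{L^2}\le Ce^{\sqrt{2\rho}}\|z\|$.

We use analytic regularity up to the boundary for the Dirichlet problem
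\citep{mn}. Near each point of $\{0\}\times\overline\Gamma$, it gives
$|\partial^\beta w|\le C^{|\beta|+1}\beta!\,\|w\|_{L^2}$ for all $\beta$, with
$C$ and the neighbourhood independent of $w$. So each point of $\overline\Gamma$
is the centre of an analytic chart of $\partial\Omega$ in which $\partial_\nu z$
extends holomorphically to a fixed polydisc, where it is bounded by
$Ce^{\sqrt{2\rho}}\|z\|$.

Finitely many of the concentric polydiscs of half the radius cover
$\overline\Gamma$. Split $\Gamma$ into measurable pieces subordinate to this
cover. On each piece, replace $L^*z$ by its Taylor polynomial of total degree
less than $\ell$. For each integer $\ell\ge0$, this defines a linear map
$T_\ell:E\to\cH_0$ with
\[
\operatorname{rank}T_\ell\le C_4\ell^{d-1},\qquad
\|L^*-T_\ell\|\le Ce^{\sqrt{2\rho}}\,2^{-\ell}.
\]
Take $\ell:=\lfloor(N/(2C_4n))^{1/(d-1)}\rfloor$, so that
$n\operatorname{rank}T_\ell<N$. There is then a unit vector $z\in E$ with
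$T_\ell(\Lambda^*+\gamma_kI)^{-1}z=0$ for all $k\le n$. By \eqref{e5},
\begin{equation}\label{e9}
\|A\|^{-1}\le\ip{Gz}{z}\le n\rho^{-2}\|L^*-T_\ell\|^2.
\end{equation}
Hence $\log\|A\|\ge\kappa(N/n)^{1/(d-1)}-C\sqrt\rho$. By (ii),
$\sqrt\rho\le C\log\|A\|$, and (iii) follows. \qed

\section{The heat equation in the square with few Gram matrices}\label{s4}
We now add a potential to the introductory example of \citet{mun21}. Let
\[
\Omega=(0,\pi)^2,\qquad\Gamma=\{0\}\times(0,\pi),\qquad\cA=\Delta+V,\qquad
\rho=M^2+\tfrac32,
\]
where $M$ is a large integer. The objects $E$, $\Lambda$, $L$, $G$ and $A$ are
defined as before, and now $\Lambda=\Lambda^*$. Let $\cV$ be the set of real
potentials
\[
V=\sum_{\omega,j\ge0}v_{\omega j}\cos(\omega x_1)\cos(jx_2),\qquad
\sum_{\omega,j\ge0}|v_{\omega j}|e^{\omega+j}\le1.
\]
This is a fixed bounded set of analytic functions. For $\|V\|_\infty\le1$ we have
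$N\asymp M^2$. All constants in this section are absolute.

\begin{theorem}\label{t3}
There is $\kappa_0\in(0,1)$ such that the following hold for all large $M$.
\begin{enumerate}
\item[(i)] For $V=0$ and any shifts \eqref{e3}, $G$ is invertible if and only if
$n\ge M$.
\item[(ii)] For $1\le n\le\kappa_0M$,
\[
\kappa\,\frac{M^2}{n}\le\inf\log\|A\|\le C\,\frac{M^2}{n},
\]
where the infimum is over $V\in\cV$ and all shifts \eqref{e3}.
\item[(iii)] There are potentials $V_M$, tending to zero in
$C^\infty(\overline\Omega)$, for which $n=1$ and $\gamma_1=5\rho$ give
$\log\|A\|\le CM\log M$.
\end{enumerate}
\end{theorem}

Part (ii) shows that the exponent $N/n$ is the right one in dimension two, for a
bound that is uniform over $\cV$. Part (iii) shows that no such uniform bound
holds over bounded sets of $C^\infty$ potentials.

The construction uses a weak oscillating potential, which copies each boundary
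frequency into about $M/n$ higher bands. With $n$ shifts, each band supplies $n$
further linear measurements of the state.

\begin{proof}
Put $\varphi_{kl}:=\frac2\pi\sin(kx_1)\sin(lx_2)$ for all integers $k,l$. Let
$E_0$ and $\Lambda_0$ correspond to $V=0$. Thus $E_0$ is spanned by the
$\varphi_{kl}$ with $k,l\ge1$ and $k^2+l^2\le M^2+1$. In particular,
$k,l\le M$.

\emph{Step 1: the case $V=0$.} For $z=\sum z_{kl}\varphi_{kl}$, formula
\eqref{e5} shows that $Gz=0$ if and only if
\[
\sum_k\frac{kz_{kl}}{\gamma_i-l^2-k^2}=0\qquad\text{for all $l$ and all $i\le n$}.
\]
For each $l$ this is a Cauchy system, and so has maximal rank. It has at most $M$
unknowns, and exactly $M$ when $l=1$. This proves (i).

\emph{Step 2: the lower bound in (ii).} Let $V\in\cV$, and let
$-\Delta\varphi-V\varphi=\mu\varphi$ with Dirichlet conditions and $\mu<\rho$.
Extend $\varphi$ to the torus by odd reflection. Its Fourier coefficients satisfy
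\[
(|m|^2-\mu)\hat\varphi(m)=(\hat V*\hat\varphi)(m),\qquad
\sum_{m\in\mathbb Z^2}|\hat V(m)|e^{|m|}\le1.
\]
Let $\eta(m):=e^{\min(|m|,R)}$. Treating $|m|^2<\rho+2$ and $|m|^2\ge\rho+2$
separately, we get from Young's inequality
\[
\|\eta\hat\varphi\|_{\ell^2}\le e^{\sqrt{\rho+2}}\|\hat\varphi\|_{\ell^2}
+\tfrac12\|\eta\hat\varphi\|_{\ell^2}.
\]
Letting $R\to\infty$ gives
$\|e^{|m|}\hat\varphi\|_{\ell^2}\le Ce^M\|\varphi\|$. Let $T_\ell z$ be the sum
of the first $\ell$ terms of the sine series of $L^*z$. Expanding $z$ in
orthonormal eigenfunctions, we obtain $\|L^*-T_\ell\|\le C\sqrt Ne^{M-\ell/2}$.
With $\ell=\lceil N/n\rceil-1$, the argument for \eqref{e9} gives
$\log\|A\|\ge N/n-CM$. This is at least $\kappa M^2/n$ when $n\le\kappa_0M$ and
$\kappa_0$ is small.

\emph{Step 3: the potential.} Let $1\le n\le M$ and $r:=\lceil M/n\rceil$, so
that $M\le rn\le2M$. Take $\gamma_i=\rho(4+i/n)$. For $1\le p\le rn$, set
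\[
\omega_p:=8Mr+rp,\qquad j_p:=3M\lceil p/n\rceil,
\]
and define
\[
W:=\sum_{p=1}^{rn}\cos(\omega_px_1)\cos(j_px_2),\qquad V:=\eps W.
\]
We claim that there is an absolute constant $D$ such that
\begin{equation}\label{e10}
\|A\|\le(2r)^{CM}\eps^{-2}\qquad\text{whenever }0<\eps\le(2r)^{-DM}.
\end{equation}

Let $\varphi_{kl}\in E_0$ and $\mu:=k^2+l^2$. We have
\[
W\varphi_{kl}=\frac14\sum_p\sum_{\pm,\pm}\varphi_{k\pm\omega_p,\,l\pm j_p},
\]
and all these modes have $x_2$-frequency at least $2M$ in modulus. We may
therefore define linear maps on $E_0$ by
\[
J_1\varphi_{kl}:=(-\Delta-\mu)^{-1}W\varphi_{kl}\in E_0^\perp,\qquad
J:=I+\eps J_1,\qquad \cC z:=\partial_{x_1}(Jz)|_\Gamma.
\]
Then $\|J_1\varphi_{kl}\|\le2M$ and
\begin{equation}\label{e11}
(-\cA_0-\mu)J\varphi_{kl}=-\eps^2WJ_1\varphi_{kl}.
\end{equation}
Since $\|V\|_\infty<1/4$ and the unperturbed eigenvalues are integers,
$\dim E=\dim E_0$. Moreover, $-\cA_0-\mu\ge1/2$ on $E^\perp$. Projecting
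\eqref{e11} onto $E^\perp$ and onto $E$, and using $H^2$ regularity in the
square, we find
\[
\|(I-P)J\|_{E_0\to H^2}+\|\Lambda PJ-PJ\Lambda_0\|\le M^C\eps^2.
\]
It follows that $PJ:E_0\to E$ is a bijection of norm at most $2$. Also
$\|L\|\le C\rho$, so the resolvent identity gives
\begin{equation}\label{e12}
\|L^*(\Lambda+\gamma_iI)^{-1}PJ-\cC(\Lambda_0+\gamma_iI)^{-1}\|\le M^C\eps^2,
\qquad i\le n.
\end{equation}

\emph{Step 4: the boundary coefficients.} Fix $l\le M$, and put
\[
a_p^2:=j_p^2+2j_pl,\qquad \beta_p:=1-\frac{a_p^2}{\omega_p^2},\qquad
\sigma_p:=\left(\frac{\omega_p^2+a_p^2}{2M\omega_p}\right)^2,\qquad
t_k:=\frac{k^2}{M^2}.
\]
The positive numbers $a_p$ are nondecreasing, $a_p\le4Mr$, and
$8Mr\le\omega_p\le10Mr$. For $\omega\ge2a$, the function
$(\omega^2+a^2)/(2\omega)$ increases with $a$, and its $\omega$-derivative is at
least $3/8$. Consequently,
\begin{equation}\label{e13}
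\tfrac34\le\beta_p\le1,\qquad16r^2\le\sigma_p\le40r^2,\qquad
\sigma_{p+1}-\sigma_p\ge1/M.
\end{equation}

For $1\le h\le r$, let $I_h:=\{p:\lceil p/n\rceil=h\}$. The frequencies $l'$ and
$3Mh\pm l'$, with $1\le l'\le M$ and $1\le h\le r$, are pairwise distinct. So
only the modes with second index $l$ contribute to the coefficients of
$\frac2\pi\sin(lx_2)$ and $\frac2\pi\sin((l+3Mh)x_2)$ in $\cC z$. For
$z=\varphi_{kl}$, the first coefficient is $k$ and the second is
\begin{equation}\label{e14}
\frac\eps4\sum_{p\in I_h}\left(
\frac{k+\omega_p}{\omega_p^2+a_p^2+2k\omega_p}
+\frac{k-\omega_p}{\omega_p^2+a_p^2-2k\omega_p}\right)
=-\frac{\eps k}{8M^2}\sum_{p\in I_h}\frac{\beta_p}{\sigma_p-t_k}.
\end{equation}

\emph{Step 5: recovery of the state.} Let $z\in E_0$ and
$\delta:=\max_i\|\cC(\Lambda_0+\gamma_iI)^{-1}z\|_0$. Apply Proposition \ref{p3}
with $X=\Lambda_0/\rho$, $m=n$ and $g_i=\gamma_i/\rho$. Write
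$w=\sum w_{kl}\varphi_{kl}$. For the fixed $l$ and $1\le k\le M$, put
$\theta_k:=kw_{kl}$, with $\theta_k=0$ if $\varphi_{kl}\notin E_0$.

For $0\le s<n$, the polynomial $f(x)=\big((-\rho x-l^2)/M^2\big)^s$ is bounded by
$C^n$ on $[-5,-4]$, and $f(X)\varphi_{kl}=t_k^s\varphi_{kl}$. Proposition
\ref{p3} and \eqref{e14} therefore give
\begin{equation}\label{e15}
\Big|\sum_k\theta_kt_k^s\Big|\le e^{CM}\delta,\qquad
\Big|\sum_{p\in I_h}\beta_p\sum_k\frac{\theta_kt_k^s}{\sigma_p-t_k}\Big|
\le e^{CM}\frac\delta\eps.
\end{equation}
Set $F(\sigma):=\sum_k\theta_k/(\sigma-t_k)$. From the identity
\[
\sigma^sF(\sigma)=\sum_k\frac{\theta_kt_k^s}{\sigma-t_k}
+\sum_{s'<s}\sigma^{s-1-s'}\sum_k\theta_kt_k^{s'},
\]
together with \eqref{e13} and \eqref{e15}, we deduce that
\begin{equation}\label{e16}
\Big|\sum_{p\in I_h}\beta_pF(\sigma_p)\sigma_p^s\Big|\le(2r)^{CM}\frac\delta\eps,
\qquad0\le s<n,\quad 1\le h\le r.
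\end{equation}
By \eqref{e8} and \eqref{e13}, for any set of at most $M$ nodes $\sigma_p$, the
absolute values of the coefficients of each Lagrange basis polynomial sum to at
most $(41r^2)^Me^{2M}$. We use this fact twice.

First, we combine the inequalities \eqref{e16} by means of the Lagrange
polynomials of the $n$ nodes $\sigma_p$, $p\in I_h$. This yields
\[
|F(\sigma_p)|\le(2r)^{CM}\delta/\eps\qquad\text{for all }p\le rn.
\]
Second, $Q(\sigma):=F(\sigma)\prod_{k=1}^M(\sigma-t_k)$ is a polynomial of degree
less than $M$, and $|Q(\sigma_p)|\le(40r^2)^M|F(\sigma_p)|$. Since $rn\ge M$, we
can interpolate it at $\sigma_1,\dots,\sigma_M$. Hence
$|Q|\le(2r)^{CM}\delta/\eps$ on $[0,1]$.

Now $\theta_k=Q(t_k)/\prod_{j\ne k}(t_k-t_j)$. By \eqref{e8},
\[
\prod_{j\ne k}|t_k-t_j|\ge\prod_{j\ne k}\Big|\frac kM-\frac jM\Big|^2\ge e^{-4M}.
\]
This bounds every $w_{kl}$. Since $\|z\|\le7^n\|w\|$, we conclude that
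\begin{equation}\label{e17}
\|z\|\le(2r)^{C_5M}\delta/\eps,
\end{equation}
where $C_5$ does not depend on $D$.

\emph{Step 6: conclusion.} By \eqref{e5} and \eqref{e12},
\[
\delta\le\ip{GPJz}{PJz}^{1/2}+M^C\eps^2\|z\|.
\]
For $D$ large, the last term can be absorbed in \eqref{e17}. Since $PJ$ maps onto
$E$ and $\|PJ\|\le2$, this proves \eqref{e10}.

For (ii), take $\eps=e^{-D'Mr}$ with $D':=\max(D,15)$. This is allowed in
\eqref{e10}, because $2r\le e^r$. Since $2M\eps e^{13Mr}\le1$, we have
$V\in\cV$. Moreover, $\log\|A\|\le CMr\le2CM^2/n$.

For (iii), take $n=1$, $r=M$ and $\eps=(2M)^{-DM}$. The frequencies of $W$ are
$O(M^2)$, so all the derivatives of $V$ tend to zero uniformly. Finally,
\eqref{e10} gives $\log\|A\|\le CM\log M$.
\end{proof}

\section{Conclusions}
For equation \eqref{e1} and large $N$, the direct-proportional design needs
neither a Riesz basis nor the pointwise Kalman condition. With $O(N^{1/d})$ Gram
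matrices, it reaches the best possible exponential order of the overshoot. For
data that are analytic near the controlled boundary, this number cannot be
reduced in order without raising the exponential order of $\|A\|$.

Three questions remain open. We do not know whether Theorem \ref{t2}(iii) is
sharp for $d\ge3$. In dimension two, we do not know whether a single potential
attains the bound for all $N$. We also do not know whether, for $n\ge2$, the
bound extends from the partial controls $u_k$ to their sum.

\section*{Appendix}
\noindent\textbf{The observability inequality.} The Carleman method of \citet{fi},
with the dependence on $T$ given by \citet{dfgz}, yields the following result.
Consider $y_t=\Delta y+b\cdot\nabla y+cy+\mathbf 1_Of$ with Dirichlet conditions
and bounded real coefficients, in a smooth bounded connected domain, where $O$ is
a nonempty open subset. For $0<T\le1$, every $y_o\in L^2$ can be steered to zero
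at time $T$ with $\|f\|_{L^2}\le e^{C/T}\|y_o\|$.

To obtain \eqref{obs}, enlarge $\Omega$ to a smooth domain $\widetilde\Omega$
with $\partial\Omega\cap\widetilde\Omega\subset\Gamma$, and take
$O\Subset\widetilde\Omega\setminus\overline\Omega$. Extend $b$ and $c$ boundedly,
and extend $y_o$ by zero. By the energy estimate, the controlled solution has
norm at most $e^{C/T}\|y_o\|$ in $L^2(0,T;H_0^1(\widetilde\Omega))$. Its trace
$g$ on $\partial\Omega$ vanishes outside $\Gamma$ and obeys a bound of the same
form in $L^2((0,T)\times\Gamma)$. Green's formula in $\Omega$ gives
\[
\ip{y_o}{e^{T\cA_0^*}z}=\int_0^T\ip{g(t)}{\partial_\nu e^{(T-t)\cA_0^*}z}_0\,dt.
\]
Taking the supremum over $\|y_o\|=1$ yields \eqref{obs}.

\begin{thebibliography}{99}
\bibitem[Artstein(1982)]{art} Artstein, Z. (1982). Linear systems with delayed
controls: A reduction. \emph{IEEE Trans. Automat. Control}, 27, 869--879.

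\bibitem[Badra and Takahashi(2014)]{bt} Badra, M., \& Takahashi, T. (2014). On
the Fattorini criterion for approximate controllability and stabilizability of
parabolic systems. \emph{ESAIM Control Optim. Calc. Var.}, 20, 924--956.

\bibitem[Barbu(2013)]{barbu} Barbu, V. (2013). Boundary stabilization of
equilibrium solutions to parabolic equations. \emph{IEEE Trans. Automat.
Control}, 58, 2416--2420.

\bibitem[Coron and Nguyen(2017)]{cn} Coron, J.-M., \& Nguyen, H.-M. (2017). Null
controllability and finite time stabilization for the heat equations with
variable coefficients in space in one dimension via backstepping approach.
\emph{Arch. Ration. Mech. Anal.}, 225, 993--1023.

\bibitem[Doubova et~al.(2002)]{dfgz} Doubova, A., Fern\'andez-Cara, E.,
Gonz\'alez-Burgos, M., \& Zuazua, E. (2002). On the controllability of parabolic
systems with a nonlinear term involving the state and the gradient. \emph{SIAM J.
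Control Optim.}, 41, 798--819.

\bibitem[Fursikov and Imanuvilov(1996)]{fi} Fursikov, A. V., \& Imanuvilov, O.
Yu. (1996). \emph{Controllability of evolution equations}. Lecture Notes Series
34, Seoul National University.

\bibitem[Krstic(2009)]{krstic} Krstic, M. (2009). Control of an unstable
reaction-diffusion PDE with long input delay. \emph{Systems Control Lett.}, 58,
773--782.

\bibitem[L\'eautaud(2010)]{leautaud} L\'eautaud, M. (2010). Spectral inequalities
for non-selfadjoint elliptic operators and application to the
null-controllability of parabolic systems. \emph{J. Funct. Anal.}, 258,
2739--2778.

\bibitem[Lebeau and Robbiano(1995)]{lr} Lebeau, G., \& Robbiano, L. (1995).
Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential
Equations}, 20, 335--356.

\bibitem[Lhachemi and Prieur(2021)]{lp} Lhachemi, H., \& Prieur, C. (2021).
Feedback stabilization of a class of diagonal infinite-dimensional systems with
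delay boundary control. \emph{IEEE Trans. Automat. Control}, 66, 105--120.

\bibitem[Mandache(2001)]{mandache} Mandache, N. (2001). Exponential instability
in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems},
17, 1435--1444.

\bibitem[Manitius and Olbrot(1979)]{mo} Manitius, A. Z., \& Olbrot, A. W. (1979).
Finite spectrum assignment problem for systems with delays. \emph{IEEE Trans.
Automat. Control}, 24, 541--553.

\bibitem[Miller(2004)]{miller} Miller, L. (2004). Geometric bounds on the growth
rate of null-controllability cost for the heat equation in small time. \emph{J.
Differential Equations}, 204, 202--226.

\bibitem[Morrey and Nirenberg(1957)]{mn} Morrey, C. B., \& Nirenberg, L. (1957).
On the analyticity of the solutions of linear elliptic systems of partial
differential equations. \emph{Comm. Pure Appl. Math.}, 10, 271--290.

\bibitem[Munteanu(2015)]{mun15} Munteanu, I. (2015). Boundary stabilization of
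parabolic nonlinear equations. arXiv:1501.05737.

\bibitem[Munteanu(2019)]{book} Munteanu, I. (2019). \emph{Boundary stabilization
of parabolic equations}. Birkh\"auser.

\bibitem[Munteanu(2021)]{mun21} Munteanu, I. (2021). Stabilization of
non-diagonal infinite-dimensional systems with delay boundary control.
arXiv:2102.00930.

\bibitem[Pasqualetti et~al.(2014)]{pzb} Pasqualetti, F., Zampieri, S., \& Bullo,
F. (2014). Controllability metrics, limitations and algorithms for complex
networks. \emph{IEEE Trans. Control Netw. Syst.}, 1, 40--52.

\bibitem[Prieur and Tr\'elat(2019)]{pt} Prieur, C., \& Tr\'elat, E. (2019).
Feedback stabilization of a 1-D linear reaction-diffusion equation with delay
boundary control. \emph{IEEE Trans. Automat. Control}, 64, 1415--1425.

\bibitem[Simon(2005)]{simon} Simon, B. (2005). \emph{Trace ideals and their
applications} (2nd ed.). American Mathematical Society.

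\bibitem[Xiang(2024)]{xiang} Xiang, S. (2024). Quantitative rapid and finite time
stabilization of the heat equation. \emph{ESAIM Control Optim. Calc. Var.}, 30.
\end{thebibliography}
\end{document}
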